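# Light-tailed cores in connected unlabeled networks with many leaves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hubs make random scale-free networks ultrasmall and robust, but the models in which this is proved are labeled. Do hubs play the same role if every network structure is counted once? We answer this question for the uniformly random connected unlabeled graph with a given degree sequence. We assume that the degree distribution converges together with its mean, that this mean is finite and larger than 2, and that a positive fraction of the nodes are leaves. We show that, however heavy the tail of the degree distribution, the degrees inside the 2-core have at most Poisson tails. Even the largest hub has a number of core links that is bounded in probability, whereas in the labeled version of the model the expected number is proportional to its degree. Typical distances in the unlabeled model are logarithmic, and its percolation threshold is positive. We obtain both constants, and the entropy up to $o(n)$, from a single variational problem.

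## I. Introduction

Two of the best-known facts in network science concern degree distributions with a power-law tail of exponent $2<\gamma<3$. Random networks with such degrees have a vanishing percolation threshold [1], and their typical distances are of order $\log\log n$ [2]. Both facts are usually attributed to the degree distribution alone, because they hold in the configuration model (CM), which is maximally random given the degrees.

The CM is maximally random among *labeled* graphs. Paton, Hartle, Stepanyants, van der Hoorn, and Krioukov [3] argued that null models of network structure should be defined on *unlabeled* graphs, and compared the entropies of the two kinds of models. Their argument suggests a question that the leading entropy term cannot answer. Take a connected scale-free network, and choose uniformly among all connected structures with the same degrees. Is the result still held together by its hubs?

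Here we show that it is not, provided that the average degree exceeds 2 and a positive fraction of the nodes are leaves. The hubs keep their degrees but spend them on dead ends. The *core*, which is what remains after leaves are removed repeatedly, has a light-tailed degree distribution. Table I summarizes the consequences.

| | Core links of a hub of degree $k$ | Typical distance | Percolation threshold |
|---|---|---|---|
| Labeled | $\Theta(k)$ on average | $\Theta(\log\log n)$ | $0$ |
| Unlabeled | bounded in probability | $(1+o(1))\log n/\log\nu$ | $1/\nu>0$ |

*Table I. Power-law degrees with $2<\gamma<3$, under assumptions (1). The unlabeled row and the first labeled entry are proved here for connected graphs. The other two labeled entries are the known values for the giant component of the standard CM [1, 2].*

Earlier results on unlabeled graphs with given degrees concern regimes in which the graphs are asymmetric, so that labels do not matter [4, 5]. For bounded degrees, asymmetry already fails when the number of leaves is much larger than $\sqrt n$ [6]. Sparse unlabeled Erdős–Rényi graphs do differ from labeled ones, through their isolated nodes [7, 8]. Evnin and Krioukov [8] asked whether hubs and low-degree nodes cause comparable phenomena in the CM. Limit theorems are also available for unlabeled graphs from tree-like classes [9], and connected labeled networks with given degrees were studied in [10]. We know of no earlier description of the connected unlabeled model considered here.

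Section II explains the mechanism and treats labeled hubs. Section III states the results. Section IV compares the unlabeled model with a tractable pairing model, using the decomposition of a graph into a core and a forest (see, e.g., [11]) and Pólya's counting of trees [12]. The main difficulty there is to control the symmetries of the core before its degrees are known to be small. Section V completes the proofs, and Section VI concludes.

**Notations and conventions.** Graphs are simple, with $n$ nodes, $m$ links, and $n_k$ nodes of degree $k\ge1$. Throughout, as $n\to\infty$,
$$
\frac{n_k}{n}\to p_k,\qquad \frac{2m}{n}\to\bar k=\sum_k kp_k,\qquad 2<\bar k<\infty,\qquad p_1>0. \tag{1}
$$
It follows that $\sum_k k|n_k/n-p_k|\to0$, so any $o(n)$ nodes have total degree $o(n)$. We write $r=m-n$ and $\varepsilon=\bar k/2-1=\lim r/n$. Since $\sum_{k\ge2}(k-2)p_k=2\varepsilon+p_1$, we can fix $K$ such that
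$$
\sum_{k=2}^K(k-2)p_k>2\varepsilon. \tag{2}
$$
We also fix $k_0\ge3$ with $p_{k_0}>0$. The *core degree* $j_v$ of a node $v$ is its degree in the core, or $0$ if it lies outside. Constants $c,C>0$ do not depend on $n$, which is always large. The abbreviation whp means with probability tending to 1.

## II. Labeled vs. unlabeled hubs

Distribute four leaves between two distinguishable nodes. If the leaves are labeled, the splits $4{+}0,\,3{+}1,\dots,0{+}4$ have weights $1,4,6,4,1$. If they are unlabeled, all five splits have the same weight. Labels thus penalize $i$ leaves on one node by a factor $1/i!$, while unlabeled leaves, like bosons, pile up at no cost.

Now consider a hub with $j$ core links and $k-j$ leaves. Its core neighbors can be told apart by their positions, so the core links cost $1/j!$ in both models. This suggests the binomial weight $\lambda^j/[j!(k-j)!]$ with labels, and the Poisson weight $\lambda^j/j!$ without them.

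The labeled half of this picture has a short proof. Choose a labeled connected graph with the given degrees uniformly, and fix a node $v$ of degree $k$. At least $k-1-j_v$ links $va$ lead from $v$ away from the core into a tree. More than $r$ links lie on cycles. Hence there are at least $2r-o(n)$ oriented links $xy$ on cycles such that $x$ is neither $v$ nor a neighbor of $v$.

Replace $va,xy$ by $vx,ay$. The new graph is simple and connected, has the same degrees, and contains $vx$ in its core. The move can be undone given $x$ and $a$, because $y$ is now the neighbor of $a$ in the direction of the core. Double counting gives $(2r-o(n))(k-1-Ej_v)\le nEj_v$, that is,
$$
Ej_v\ge\left(\frac{\bar k-2}{\bar k-1}-o(1)\right)(k-1), \tag{3}
$$
uniformly in $v$. Conditioning on connectivity therefore does not by itself remove the hubs' links from the core.

## III. Connected unlabeled configuration model

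Let $\mathcal C$ be the set of connected unlabeled graphs with degree counts $(n_k)$. The model is the uniform distribution $P$ on $\mathcal C$, and its entropy is $S_U=\log|\mathcal C|$.

### A. Branches, types, and weights

A *branch* is an unlabeled rooted tree with one extra link, which attaches its root to a parent. The one-node branch is the leaf. The *type* $t=(j_t,F)$ of a core node consists of its core degree $j_t\ge2$ and the multiset $F$ of branches hanging from it. Let $n_k(t)$ be the number of nodes of degree $k$ in $t$, including the core node, and let $\|t\|=\sum_kn_k(t)$. Counting link ends gives
$$
\sum_k(k-2)n_k(t)=j_t-2. \tag{4}
$$

Give a node of degree $k$ a weight $z_k\ge0$, with $z_1=1$. The weights $z^T$ of a branch and $z^t$ of a type are the products over their nodes. Let $h_i$ be the total weight of all multisets of $i$ branches, and put
$$
b_j=\sum_{k\ge j}z_kh_{k-j},\qquad
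R(z,\lambda)=\sum_t\frac{\lambda^{j_t-2}}{j_t!}z^t=\sum_{j\ge2}\frac{\lambda^{j-2}}{j!}b_j. \tag{5}
$$
Adding a leaf to a multiset shows that $1=h_0\le h_1\le\cdots$. Consequently
$$
b_2\ge b_3\ge\cdots,\qquad \sum_{k\ge2}z_k\le b_2\le2R. \tag{6}
$$

The variational problem is to minimize
$$
D(z,\lambda)=-\varepsilon\log(1-2R)-2\varepsilon\log\lambda-\sum_{k\ge2}p_k\log z_k \tag{7}
$$
over $\lambda>0$ and $z$, subject to $R<1/2$ and to $z_k=0$ whenever $p_k=0$. Here $0\log0=0$. We will show that the minimum $D_*$ is attained at a unique point. At that point, define
$$
\kappa=\frac{2\varepsilon}{1-2R},\qquad
\mu_t=\kappa\frac{\lambda^{j_t-2}}{j_t!}z^t,\qquad
\nu=\sum_{j\ge2}\frac{\lambda^{j-2}}{(j-2)!}b_j. \tag{8}
$$

### B. Results

**Theorem.** *Under assumptions (1), a uniformly random graph in $\mathcal C$ has the following properties.*

**(a) Core.** *The number $N_t$ of core nodes of type $t$ satisfies $N_t/n\to\mu_t$ in probability. The fraction of nodes with core degree $j\ge2$ converges in probability to*
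$$
\pi_j=\kappa\,b_j\frac{\lambda^{j-2}}{j!},\qquad 1>b_2\ge b_3\ge\cdots.
$$
*For every $\eta>0$, whp no core degree exceeds $(1+\eta)\log n/\log\log n$.*

**(b) Hubs.** *For any $k=k(n)$ with $n_k\ge1$, the core degree of a uniformly chosen node of degree $k$ is bounded in probability. If $n_k=1$, so is the number of its neighbors that are not leaves.*

**(c) Distances.** *We have $1<\nu\le\lambda/(1-e^{-\lambda})$. The distance between two uniformly chosen nodes, divided by $\log n$, converges in probability to $1/\log\nu$.*

**(d) Percolation.** *Keep each link independently with a fixed probability $q$. If $q<1/\nu$, the largest cluster has $o(n)$ nodes whp. If $q>1/\nu$, it has $\Theta(n)$ nodes whp.*

**(e) Entropy.** $\;S_U=r\log(2r/e)+nD_*+o(n)$.

The leading term in (e) is $(\bar k/2-1)n\log n$. This is the value conjectured in [3] for the model without the connectivity constraint, which we do not treat.

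### C. The variational problem

*A minimizer exists.* At most $d\,4^d$ types have non-leaf degrees summing to $d$. Thus $D$ is finite for $\lambda=1$ and $z_k=\delta^k$ on the support of $p$, for $k\ge2$ and small $\delta$.

By (6), all feasible $z_k$ lie in $[0,1]$, so the first and last terms of (7) are nonnegative. Hence $D\to\infty$ as $\lambda\to0$. The type with core degree $k$ and no branches shows that $z_k\le k!\lambda^{2-k}$, so
$$
D\ge\Big(\sum_{k=2}^K(k-2)p_k-2\varepsilon\Big)\log\lambda-C.
$$
By (2), $D\to\infty$ as $\lambda\to\infty$ as well. This is the step at which the leaves keep the Poisson parameter finite.

Set $D=\infty$ where $R\ge1/2$. By Fatou's lemma, $D$ is lower semicontinuous in the product topology, so compactness gives a minimizer. Fix one. It satisfies $z_*:=\max_{k\ge2}z_k<1$ and $h_1\le h_{k_0-2}\le b_2/z_{k_0}<\infty$.

We next show that $R$ stays finite under two perturbations of $z$. For summable weights with $\max_{k\ge2}z_k<1$, it suffices to check that the total weight of branches is finite. Indeed, then $h_i\le\prod_{T\ne\text{leaf}}(1-z^T)^{-1}<\infty$ for all $i$, so the $b_j$ are bounded and $R$ is finite for every $\lambda$.

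*All $z_k$, $k\ge2$, can be multiplied by some $u>1$.* Let $|T|$ count the non-leaf nodes of $T$, and put $y_i(u)=\sum_{T\ne\text{leaf}}(u^{|T|}z^T)^i$. Since $z^T\le z_*^{|T|}$,
$$
y_i(u)\le z_*^{2i/3-1}y_1(1)\qquad\text{for } i\ge2,\ 1\le u\le z_*^{-1/3}.
$$
Define $H_i$ and $\Phi$ by
$$
\sum_iH_i(y,u)x^i=\frac{1}{1-x}\exp\Big(yx+\sum_{i\ge2}\frac{y_i(u)x^i}{i}\Big),\qquad
\Phi(y,u)=u\sum_{k\ge2}z_kH_{k-1}(y,u).
$$
For bounded $y\ge0$, the $H_i$ are bounded uniformly in $i$, so $\Phi$ is continuous. Pólya's multiset formula gives $H_i(y_1(1),1)=h_i$, and $\partial_yH_i=H_{i-1}$. At the point $(y_1(1),1)$ we therefore have $\Phi=y_1(1)$ and $\partial_y\Phi=b_2<1$.

It follows that $\Phi(y',u)\le y'$ for some $y'>y_1(1)$ and $u>1$. A non-leaf branch is a root together with a multiset of lower branches, so induction on height gives $y_1(u)\le y'$.

*The weights can be raised to $z'_k=\max(z_k,\delta^k)$ for small $\delta$.* Call a node *marked* if its weight was raised. Put $Y=1+y_1(u)$ and $\xi=1-1/u$, and take $\delta$ so small that $\sum_{k\ge2}\delta^k(Y+1)^{k-1}\le\xi$.

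Suppose that the branches of height at most $H$ have total $z'$-weight at most $Y+1$. Among the branches of height at most $H+1$, those with a marked root then weigh at most $\xi$. Any other one is obtained from a branch $T$ without marked nodes by replacing, at each non-leaf node, some leaves with a list of branches with marked roots. These branches weigh at most $\sum_Tz^T(1-\xi)^{-|T|}=Y$, which closes the induction. Dominated convergence now gives
$$
R(z',\lambda)\to R(z,\lambda)\quad\text{as }\delta\to0. \tag{9}
$$

*Stationarity.* The first perturbation allows us to differentiate (7) in $\lambda$ and in each positive $z_k$. We obtain
$$
\sum_t(j_t-2)\mu_t=2\varepsilon,\qquad\sum_tn_k(t)\mu_t=p_k. \tag{10}
$$
The case $k=1$ follows from the others by (4). In particular,
$$
\sum_t\|t\|\mu_t=1,\qquad\sum_tj_t\mu_t=2\varepsilon+2\kappa R=\kappa. \tag{11}
$$

## IV. Comparison with a pairing model

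A *census* $\mathbf N=(N_t)$ is a vector of type counts with $\sum_tN_tn_k(t)=n_k$ for all $k$. It has $N=\sum_tN_t$ core nodes and, by (4), $L=2N+2r$ core stubs (half-links). Put
$$
W(\mathbf N)=\frac{(L-1)!!}{\prod_tN_t!\,(j_t!)^{N_t}},\qquad Z=\sum_{\mathbf N}W(\mathbf N). \tag{12}
$$
The *pairing model* $Q$ draws a census with probability $W/Z$ and then pairs its core stubs uniformly.

The denominator in (12) is the order of the group that permutes core nodes of equal type and the stubs at each node. The graphs in $\mathcal C$ with census $\mathbf N$ are exactly the orbits of simple connected pairings under this group. Let $A$ be the order of the stabilizer of the pairing if the pairing is simple and connected, and let $A=0$ otherwise. The orbit–stabilizer theorem gives
$$
|\mathcal C|=Z\,E_QA,\qquad P(\mathcal E)=\frac{E_Q[A;\mathcal E]}{E_QA} \tag{13}
$$
for every graph property $\mathcal E$. Our aim is to show that whatever holds whp under $Q$ also holds whp under $P$.

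We will use three known facts about uniform pairings. Suppose that all $N$ degrees are at least 2. Suppose also that their empirical distribution converges, together with its second moment, to the law of a variable $J$ with $EJ^2<\infty$ and $\Pr(J=2)<1$. Put $\nu_J=E[J(J-1)]/EJ$.

- **(F1)** The probability that the pairing is simple and connected is bounded away from zero [13, 14].
- **(F2)** The distance between two uniform nodes, divided by $\log N$, converges in probability to $1/\log\nu_J$ [15, Theorem 7.1].
- **(F3)** After bond percolation with parameter $q$, whp the largest cluster has size $o(N)$ if $q\nu_J<1$, and $\Theta(N)$ if $q\nu_J>1$ [16].

By passing to subsequences, these facts extend to random degrees that satisfy the hypotheses in probability.

To pay for the symmetries that large core degrees may create, we carry along the factor
$$
\Psi=\prod_v\psi(j_v),\qquad
\psi(j)=\begin{cases}1,&j\le\log n,\\(100\sqrt j)^j,&j>\log n.\end{cases}
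$$
For every fixed $x>0$,
$$
\sum_{j>\log n}\psi(j)\frac{x^j}{j!}=n^{-\omega(1)}. \tag{14}
$$

### A. A lower bound for the partition function

We construct one census of nearly maximal weight. Fix $\eta\in(0,1)$ and a finite set $\mathcal T$ of types with $\mu_t>0$. Take $N^0_t=\lfloor(1-\eta)n\mu_t\rfloor$ core nodes of each type $t\in\mathcal T$. By (10), no degree class is overdrawn, and at least $(\eta p_k-o(1))n$ nodes of each degree $k\le K$ remain.

Put $\Delta=2r-\sum_t(j_t-2)N_t^0$. The limit of $\Delta/n$ decreases to $2\varepsilon\eta$ as $\mathcal T$ grows. For large $\mathcal T$, inequality (2) therefore allows us to give the remaining non-leaf nodes, of degrees $k_v$, core degrees satisfying
$$
2\le j_v\le\min(k_v,K),\qquad\sum_v(j_v-2)=\Delta.
$$
Attach $k_v-j_v$ leaves to each of them. By (4), this uses exactly the remaining leaves.

Each added core node multiplies the denominator of (12) by at most $nK!$. By (11), the added nodes form a vanishing fraction of all nodes as $\mathcal T$ grows and $\eta\to0$. Applying Stirling's formula with $L/2-N=r$, and then taking these two limits, gives
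$$
\liminf_{n\to\infty}\frac{\log Z-r\log n}{n}
\ge\frac\kappa2\log\frac\kappa e-\sum_t\mu_t\log\frac{j_t!\,\mu_t}{e}
=\varepsilon\log\frac{2\varepsilon}{e}+D_*. \tag{15}
$$
The series converges absolutely because $D_*<\infty$, and it is evaluated by substituting (8) and (10).

### B. An upper bound for the partition function

Fix a type $t$ and a small real $\vartheta$, and let $z'$ be as in (9). Let $R'$ be the sum (5) at $(z',\lambda)$, with every term multiplied by its $\psi(j)$, and the term of $t$ also by $e^\vartheta$.

For every census, the product of $\lambda^{j_s-2}z'^s$ over the types $s$ of its core nodes equals $\lambda^{2r}\prod_kz_k'^{\,n_k}$. Inserting this product and then dropping the degree constraints gives
$$
\begin{aligned}
Z\,E_Q[\Psi e^{\vartheta N_t}]
&\le\lambda^{-2r}\prod_kz_k'^{-n_k}\sum_{N\ge0}(2N+2r-1)!!\frac{R'^N}{N!}\\
&=\lambda^{-2r}\prod_kz_k'^{-n_k}\,(2r-1)!!\,(1-2R')^{-r-1/2}.
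\end{aligned} \tag{16}
$$

Let $n\to\infty$ and then $\delta\to0$. By (9) and (14), $R'\to R+(e^\vartheta-1)\mu_t/\kappa$, which is below $1/2$ for small $\vartheta$. Since $|\log z'_k|\le k\log(1/\delta)$, we also have
$$
\frac1n\sum_kn_k\log z'_k\to\sum_kp_k\log z'_k\ge\sum_kp_k\log z_k.
$$
For $\vartheta=0$, the resulting bound matches (15), so
$$
\log Z=r\log(2r/e)+nD_*+o(n). \tag{17}
$$
For general small $\vartheta$, it gives
$$
\limsup_{n\to\infty}\frac1n\log E_Q[\Psi e^{\vartheta N_t}]
\le-\varepsilon\log\Big(1-\frac{(e^\vartheta-1)\mu_t}{\varepsilon}\Big)=\vartheta\mu_t+O(\vartheta^2).
$$
Markov's inequality, with both signs of $\vartheta$, shows that for every $\eta>0$ there is $c>0$ such that
$$
E_Q\big[\Psi;\,|N_t/n-\mu_t|>\eta\big]\le e^{-cn}. \tag{18}
$$
As $\Psi\ge1$, we have $N_t/n\to\mu_t$ under $Q$. Since $\sum_t\|t\|N_t=n$, Scheffé's lemma and (11) strengthen this to
$$
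E_Q\sum_t\|t\|\,|N_t/n-\mu_t|\to0. \tag{19}
$$

This argument applies to any minimizer, so $\mu$ is unique. It determines $\kappa$ by (11), and then $z$ and $\lambda$ through the types whose branches are all leaves. The minimizer is therefore unique.

### C. An upper bound for core degrees

Equation (19) says nothing about individual hubs. We reach them by trading core links for leaves.

Let $t_0$ be the type with core degree 2 and $k_0-2$ leaves, and put $\eta_0=\mu_{t_0}/2>0$. Let $\mathcal L$ be the event that at least $\eta_0n$ leaves are adjacent to the core. By (18),
$$
E_Q[\Psi;\mathcal L^c]\le e^{-cn}. \tag{20}
$$

List the core nodes in uniformly random order. An ordered list of types then has probability proportional to $(2N+2r-1)!!/(N!\prod_vj_v!)$. Condition on $N$, and on the total degree and the non-leaf branches of every core node. Call this information $\mathcal F$.

Given $\mathcal F$, node $v$ has a known number $c_v$ of links that are either core links or links to leaves. The vector $(j_v)$ has conditional probability proportional to $\prod_v1/j_v!$ on the set
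$$
2\le j_v\le c_v,\qquad\sum_vj_v=L.
$$
The event $\mathcal L$ says that $\sum_vc_v-L\ge\eta_0n$, so it is determined by $\mathcal F$.

For any $\Lambda>0$, let $Y_v$ be independent Poisson$(\Lambda)$ variables conditioned to lie in $[2,c_v]$. Then $(j_v)$ is distributed as $(Y_v)$ given $\sum_vY_v=L$.

Choose $K'$ with $\sum_{k>K'}kn_k\le\eta_0n/4$. Then choose a constant $\Lambda$ so large that $E(c_v-Y_v)\le\eta_0/4$ whenever $c_v\le K'$. This gives $E\sum_v(c_v-Y_v)\le\eta_0n/2$. On $\mathcal L$, Markov's inequality yields $\Pr(\sum_vY_v\ge L)\ge1/2$.

We now use Efron's monotonicity theorem in its discrete form [17]. For independent integer-valued variables with log-concave distributions, the conditional expectation of a coordinatewise nondecreasing function, given their sum, is nondecreasing in that sum. Hence, on $\mathcal L$, every nonnegative nondecreasing $\varphi$ satisfies
$$
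E_Q[\varphi(j_1,\dots,j_N)\mid\mathcal F]\le E\Big[\varphi(Y)\,\Big|\,\sum_vY_v\ge L\Big]\le2E\varphi(X_1,\dots,X_N). \tag{21}
$$
Here the $X_v$ are independent Poisson$(\Lambda)$ variables conditioned to be at least 2, which stochastically dominate the $Y_v$.

### D. An upper bound for the number of automorphisms

Fix any census. Suppressing the core nodes with $j_v=2$ turns the uniform pairing into a uniform pairing of the remaining $M\ge2r$ stubs. Let $\Gamma$ be the group that permutes the remaining nodes of equal core degree and the stubs at each of them. Let $A^*$ count the elements of $\Gamma$ that preserve the reduced pairing. An automorphism of a connected core is determined by its action on these $M$ stubs, so $A\le A^*$.

We sort automorphisms by how much they move, as is done in [4, 5]. Let $A_s$ count those that move exactly $s\ge1$ stubs, and put
$$
\sigma=\frac1n\sum_v\min(j_v,\log n)^2.
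$$
We claim that
$$
E[A_s\mid\mathbf N]\le2^{-s}e^{C(1+\sigma)\sqrt s}\,\Psi. \tag{22}
$$

Suppose that $\tau\in\Gamma$ moves $s$ stubs, in $g$ cycles. An invariant pairing matches the moved stubs among themselves and induces an involution on these cycles. There are at most $2^gg^{g/2}$ such involutions. Each comes from at most $2^{s-g}$ matchings, since this bounds the product of the cycle lengths. Any given $s/2$ pairs occur with probability
$$
\frac1{(M-1)(M-3)\cdots(M-s+1)}\le[(M-1)!!]^{-s/M}\le(e/M)^{s/2}.
$$
Thus $\tau$ preserves the pairing with probability at most $2^{-s}\theta^sx^g$, where $\theta=7/\sqrt M$ and $x=\sqrt s\le\sqrt M$.

Keep $x$ fixed, and give weight $x\theta^\ell$ to every stub cycle of length $\ell\ge2$. It suffices to bound the total weight of all $\tau\in\Gamma$. This total factorizes over the core degrees $j$.

*Degrees $3\le j\le\log n$.* The stub permutations at a fixed node have total weight between 1 and
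$$
\exp\Big(x\sum_{\ell\ge2}\frac{(j\theta)^\ell}{\ell}\Big)\le e^{xj^2\theta^2}.
$$
The product of these bounds over all nodes is at most $e^{C\sigma x}$.

A cycle of $\ell\ge2$ nodes can be chosen in at most $M^\ell/\ell$ ways. It has $(j!)^\ell$ possible actions on stubs, each moving $j\ell$ stubs in at most $j$ cycles. Since $Mj!\theta^j\le1/2$, such node cycles contribute a factor of at most
$$
\exp\Big(x^j\sum_{\ell\ge2}\frac{(Mj!\theta^j)^\ell}{\ell}\Big)\le\exp\big(x\,49^j(j!)^2M^{(3-j)/2}\big).
$$
The product of these factors over $3\le j\le\log n$ is at most $e^{Cx}$.

*Degrees $j>\log n$.* Since $x\theta\le7$, a stub cycle of any length $\ell\ge1$ has weight at most $w^{\ell-1}$, where $w=49/\sqrt M$. Use these larger weights.

Going once around a cycle of $\ell$ nodes permutes the stubs of its first node. Each such permutation arises from $(j!)^{\ell-1}$ actions, and its cycles correspond to the stub cycles. The node cycle therefore has weight $\alpha\beta^{\ell-1}$, where
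$$
\alpha=\prod_{i=0}^{j-1}(1+iw),\qquad\beta=j!\,w^j.
$$
Summing over the permutations of the $V$ nodes of core degree $j$ gives $\prod_{i=0}^{V-1}(\alpha+i\beta)$. As $j,V\le M$, each factor is at most
$$
(50\sqrt j)^j+j(49\sqrt j)^j\le\psi(j).
$$

This proves (22). Summing over $s$, and using $a\sqrt s\le a^2+s/4$, we obtain
$$
E[A\mid\mathbf N]\le B:=e^{C(1+\sigma)^2}\Psi. \tag{23}
$$

We also need the tail of $A^*$. If $A^*>(4S)!$, the automorphism group moves some number $S'>4S$ of stubs. Each of these stubs is moved by at least half of the group's elements. At least a third of the elements therefore move $S'/4$ or more stubs, so
$$
E[A^*;A^*>(4S)!\mid\mathbf N]\le3\sum_{s>S}E[A_s\mid\mathbf N]. \tag{24}
$$

### E. Back to unlabeled graphs

Fix $\eta>0$ and put $C_1=EX_1^3+1$. Let $\mathcal G$ be the event
$$
\max_vj_v\le(1+\eta)\frac{\log n}{\log\log n},\qquad\sum_vj_v^3\le C_1n.
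$$
We first show that
$$
E_Q[B;\mathcal G^c]\to0. \tag{25}
$$

Since $\sigma\le\log^2n$, the contribution of $\mathcal L^c$ vanishes by (20). On $\mathcal L$, apply (21) to the nondecreasing function $B\mathbf 1_{\mathcal G^c}$. It then suffices to prove (25) with the core degrees replaced by $X_1,\dots,X_n$. For these variables, $\mathcal G$ holds whp by the Poisson tail bound and the law of large numbers.

By (14), $E\psi(X_1)=1+n^{-\omega(1)}$. Thus $E\Psi=1+o(1)$, and reweighting by $\Psi$ gives a product measure $P'$ under which $\mathcal G$ still holds whp. Under $P'$, the quantity $\sigma$ is an average of independent variables in $[0,\log^2n]$ with mean $EX_1^2+o(1)$. Hoeffding's inequality gives $P'(\sigma>C_1)\le e^{-cn/\log^4n}$. Hence
$$
E[B;\mathcal G^c]\le C\,P'(\mathcal G^c)+e^{C\log^4n}P'(\sigma>C_1)\to0,
$$
which proves (25).

In particular $Q(\mathcal G)\to1$. Together with (19), this shows that the core degree distribution converges, with its second moment, to the law proportional to $(\pi_j)$. By (F1), $E_QA\ge c$.

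On $\mathcal G$ we have $\Psi=1$ and $\sigma\le C_1$. Equations (22)–(25) therefore give, for any event $\mathcal E$ and any fixed $S$,
$$
E_Q[A;\mathcal E]\le(4S)!\,Q(\mathcal E)+3\sum_{s>S}2^{-s}e^{C\sqrt s}+o(1).
$$
The series tends to zero as $S\to\infty$. Substituting into (13), we conclude that
$$
|\mathcal C|=\Theta(Z),\qquad Q(\mathcal E_n)\to0\ \Longrightarrow\ P(\mathcal E_n)\to0. \tag{26}
$$
The same argument covers events that also involve random choices of nodes or percolation. Thus (26) transfers both convergence and boundedness in probability from $Q$ to $P$.

Part (a) of the theorem now follows from (19) and $Q(\mathcal G)\to1$. Part (e) follows from (17).

## V. Hubs, distances, and percolation

### A. Hubs

By (26), it suffices to prove (b) under $Q$. The total degrees of the core nodes are determined by $\mathcal F$. By (20) and (21), the expected fraction of nodes of degree $k$ whose core degree is at least $i\ge2$ is therefore at most
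$$
2\Pr(X_1\ge i)+o(1),
$$
uniformly in $k$. This proves the first claim.

Now let $v$ be the only node of degree $k$. For a non-leaf branch $T$, let $a_T$ count the copies of $T$ that hang from $v$ away from the core. Let $t_T$ be the type obtained from $t_0$ by replacing one leaf with $T$.

Exchange a copy of $T$ at $v$ with a leaf at a core node of type $t_0$. For fixed $T$, this is an injective map $\mathbf N\mapsto\mathbf N'$ on censuses. The type containing $v$ occurs exactly once before and after the exchange, so $W(\mathbf N)N_{t_0}=W(\mathbf N')N'_{t_T}$. It follows that
$$
E_Q[N_{t_0};a_T\ge i+1]\le E_Q[N_{t_T};a_T\ge i]. \tag{27}
$$

Divide by $n$, and use (19) and $\mu_{t_T}=z^T\mu_{t_0}$. For fixed $T$ and $i$, this gives $Q(a_T\ge i)\le(z^T)^i+o(1)$, where $z^T<1$. Summing (27) with $i=0$ over all $T$ outside a finite set $\mathcal B$ gives
$$
Q(a_T\ge1\text{ for some }T\notin\mathcal B)\le\sum_{T\notin\mathcal B}z^T+o(1).
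$$
The sum is small for large $\mathcal B$, because $h_1<\infty$. Thus $\sum_Ta_T$ is bounded in probability. The node $v$ has at most $1+j_v+\sum_Ta_T$ non-leaf neighbors, which proves (b).

### B. Distances and percolation

By (11), the limiting core degree $J$ has
$$
\nu_J=\frac1\kappa\sum_jj(j-1)\pi_j=\nu.
$$
This is the mean of $j-1$ under the weights $b_j\lambda^{j-1}/(j-1)!$, $j\ge2$. It exceeds 1 because $b_3>0$. Since $b_j$ is nonincreasing, it is at most the mean of a Poisson$(\lambda)$ variable conditioned to be positive, which is $\lambda/(1-e^{-\lambda})$.

By (26), the conclusions of (F2) and (F3) hold for the core of the unlabeled graph. It remains to put the branches back. By (19) and (26), for each $\eta>0$ there is a constant $H$ such that, whp, the types with more than $H$ nodes contain at most $\eta n$ nodes in total.

Two nodes in types of size at most $H$ are at a distance within $2H$ of the distance between their core nodes. Each pair of core nodes accounts for at most $H^2$ such pairs. By (F2), all but $o(n^2)$ core pairs are at distance $(1+o(1))\log n/\log\nu$. Letting $\eta\to0$ proves (c).

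If $q>1/\nu$, the core already contains a cluster of linear size. If $q<1/\nu$, all core clusters have size $o(n)$. Every cluster of the whole graph lies within the types of a single core cluster, so it has at most $H\cdot o(n)+\eta n$ nodes. This proves (d) and completes the proof of the theorem. ∎

## VI. Conclusions

Under assumptions (1), almost every connected network structure with the given degrees has a light-tailed core, logarithmic distances, and a positive percolation threshold. This includes power laws with any exponent $\gamma>2$, and any positive fraction of leaves, however small.

The result matters for the use of null models. If an observed network of this kind has hubs with many core links, the labeled model says by (3) that this is to be expected from the degrees. The unlabeled model says that it is exceptional and needs a separate explanation. The two models can thus give opposite verdicts on the same data.

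Both connectivity and leaves are essential to the proof. Without connectivity, leaves can form isolated links instead of attaching to hubs. If $p_1=0$, inequality (2) fails and the bound on $\lambda$ is lost. Our results are also asymptotic, and they do not say how large a network must be for the effect to be visible when $p_1$ is small. That crossover remains open, as does a matching lower bound on the largest core degree for power-law sequences.
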